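# NOISY SAMPLES VERSUS NOISY WAVELET COEFFICIENTS: THE ORDER OF THE LE CAM DISTANCE FOR ARBITRARY DESIGNS UNDER $L^p$ SMOOTHNESS, $p<2$

Claude

*Autonomous unpublished manuscript*

*Abstract:* We compare Gaussian regression with known variance, observed at arbitrary points of $[0,1]^d$, with the white noise model in which wavelet coefficients are observed directly. The regression function has $s>d/p$ derivatives in $L^p$, with $0<p<2$. This covers balls of the Besov space $B^s_{p,p}$ and, for $p>1$, of the Sobolev space $W^s_p$. The Le Cam distance between the two models is determined up to constant factors, uniformly in the design, by an explicit sum over dyadic cubes. A necessary and sufficient condition for asymptotic equivalence follows. We also determine the order of the distance attainable by affine transformations of the data. The two answers differ: some designs are asymptotically equivalent to white noise only through a nonlinear transformation, which can be built from wavelet thresholding. Nearly equispaced designs and realizations of a uniform random design serve as examples.

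*Key words and phrases:* Asymptotic equivalence, Le Cam distance, nonparametric regression, thresholding, unequally spaced data, wavelets.

## 1. Introduction

This paper determines how much is lost when noisy samples of a spatially inhomogeneous function are exchanged for its noisy wavelet coefficients.

Let $x_1,\ldots,x_n$ be any points of $\Omega=[0,1]^d$, not necessarily distinct, and suppose that

$$Y_i=g(x_i)+\sigma\epsilon_i,\qquad 1\le i\le n, \tag{1.1}$$

where the $\epsilon_i$ are independent $N(0,1)$ variables and $\sigma$ is known. The corresponding white noise model is

$$dY(x)=g(x)\,dx+\frac{\sigma}{\sqrt{n\,h(x)}}\,dW(x),\qquad x\in\Omega, \tag{1.2}$$

where the density $h$ satisfies $1/H\le h\le H$ for some $H\ge1$. For $h=1$, observing (1.2) amounts to observing every wavelet coefficient of $g$ with independent noise of variance $\sigma^2/n$.

Antoniadis (1994) used coiflets to treat equally spaced samples as wavelet data, and restricted his study to linear smoothers. He noted that inhomogeneous classes call for nonlinear methods, and objected that the nonlinear theory of Donoho and Johnstone (1998), then a technical report, started from observed coefficients. He also conjectured that his results extend to unequally spaced designs with gaps of order $1/n$. Together these remarks raise a question. Over the classes for which nonlinear methods are needed, which designs make the samples interchangeable with the coefficients in every decision problem with bounded loss? The quantity that answers it is the Le Cam distance between (1.1) and (1.2).

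For equally spaced data, Donoho and Johnstone (1999) and Johnstone and Silverman (2004) transferred the risk properties of wavelet estimators from (1.2) to (1.1). Asymptotic equivalence was proved for regular designs by Brown and Low (1996), Rohde (2004) and Reiß (2008), and for random designs by Brown, Cai, Low and Zhang (2002) and Reiß (2008). Kroll (2025) treats Sobolev and Besov balls on spheres, and shows that no fixed design gives equivalence if $s\le d/p$. When $s>d/p$, these papers bound the distance from above for particular kinds of design. The comparison of arbitrary Gaussian linear models is classical when the parameter is unrestricted (Hansen and Torgersen (1974), Swensen (1980)). For $p<2$ and $s>d/p$ we know of no published characterization of the designs that give equivalence.

We obtain upper and lower bounds that match up to constants for every design, over the $L^p$ smoothness balls defined in Section 2, with $0<p<2$ and $s>d/p$. The usual way to reach such a ball is to embed it in the $L^2$ Sobolev space of order

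$$t=s+d/2-d/p,\qquad d/2<t<s,$$

as in the preprint version of Reiß (2008). It turns out that affine transformations of the data see only the index $t$, whereas nonlinear ones can use the full smoothness $s$. For example, let $d=1$ and $h=1$, and let all gaps lie within a factor $1\pm\varepsilon_n$ of $1/n$. Equivalence holds for all such designs exactly when $\varepsilon_n=o(n^{-1/(4s+2)})$. Affine transformations achieve this exactly when $\varepsilon_n=o(n^{-1/(4t+2)})$.

Section 2 recalls what is needed about wavelets and experiments. The main theorems are stated in Section 3 and applied in Section 4. Section 5 discusses their scope, and Section 6 contains the proofs.

## 2. A Short Review of Wavelets and Experiments

Fix $0<p<2$, $s>d/p$ and an integer $r>s$. A dyadic cube $I\subset\Omega$ of level $j$ has side $\ell_I=2^{-j}$ and volume $|I|$. The concentric cube with side $b\ell_I$ is written $bI$. We say that $f\in C^r(\Omega)$ is *adapted to $I$ with size $m$* if

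$$|\partial^\alpha f|\le m\,\ell_I^{-|\alpha|},\qquad |\alpha|\le r.$$

We use a sufficiently regular orthonormal tensor product basis $\{\psi_k\}$ of $L^2(\Omega)$, built from the wavelets of Cohen, Daubechies and Vial (1993). Its coarsest level is $j_*\ge4$, and all cubes below have level at least $j_*$. The scaling functions of level $j_*$ are counted among the $\psi_k$. The following properties will be used.

- Each $\psi_k$ is attached to a cube $I_k$, with at most $2^d$ functions per cube.
- A wavelet or scaling function attached to $I$ vanishes outside $CI$ and is adapted to $I$ with size $C|I|^{-1/2}$.
- The $\psi_k$ of level above $j_*$ are orthogonal to polynomials of degree less than $r$.

Here and in the theorems, $c$ and $C$ are positive constants that depend only on $d,s,p,r,H$ and the basis.

For $\theta=\sum_k\theta_k\psi_k$ and $p\le q\le\infty$, put

$$\|\theta\|_{s,p,q}=\Big\|\Big(\sum_k\big(\ell_{I_k}^{-s-d/2}|\theta_k|\big)^q\,1_{I_k}\Big)^{1/q}\Big\|_{L^p}. \tag{2.1}$$

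This is the Triebel–Lizorkin quasi-norm (see Frazier and Jawerth (1990)), and it decreases with $q$. For $q=2$ and $p>1$ it is equivalent to the norm of $W^s_p$. For $q=p$ it is the quasi-norm of $B^s_{p,p}$:

$$\|\theta\|_{s,p,p}^p=\sum_k\big(\ell_{I_k}^{-t}|\theta_k|\big)^p.$$

A *randomization* is a Markov kernel that transforms the data of one experiment into data for another. Its *error* at a parameter value is the total variation distance between the law of its output and the target law. Minimize the largest error over the parameter set, once in each direction. The larger of the two infima is the Le Cam distance $\Delta$.

A randomization is *affine* if it adds independent noise, with any distribution, to a bounded linear image of the data. Allowing only affine randomizations defines $\Delta^0\ge\Delta$.

A Gaussian linear experiment consists of a mean, linear in $\theta$, observed in standard Gaussian noise. Its *information form* is the squared norm of the mean. We use three standard facts (Hansen and Torgersen (1974), Le Cam (1986)).

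**(E1)** Information forms add over independent observations. On a finite-dimensional parameter space, an experiment can be transformed without error, by an affine randomization, into any experiment with a smaller or equal form.

**(E2)** Two standard Gaussian laws whose means are a distance $b$ apart have total variation distance $2\Phi(b/2)-1\le b/2$, where $\Phi$ is the normal distribution function.

**(E3)** Suppose that a randomization has average error $\delta$ under a prior. For every utility with values in $[0,1]$, the best expected utility in the target experiment exceeds that in the source experiment by at most $\delta$.

## 3. The Distance for an Arbitrary Design

Assume that $\|g\|_{s,p,q}\le R$. It is convenient to work with $\theta=\sqrt n\,g/\sigma$, which ranges over

$$\Theta(A)=\{\theta:\|\theta\|_{s,p,q}\le A\},\qquad A=R\sqrt n/\sigma .$$

Let $\mu=n^{-1}\sum_i\delta_{x_i}$. The information forms of (1.1) and (1.2) are $\int\theta^2d\mu$ and $\int\theta^2h\,dx$. Put

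$$\nu(f)=\int f\,d\mu-\int fh\,dx .$$

The *local discrepancy* of the design on $I$ is

$$\omega_I=\sup\big\{|\nu(f)|/|I| : f\text{ is adapted to $I$ with size 1 and vanishes outside }3I\big\}. \tag{3.1}$$

Set $a_I=A\ell_I^t$ and $w_I=a_I\omega_I$, and write $a_j$ for the value of $a_I$ at level $j$. For $\eta>0$, define the finite family

$$\mathcal A(\eta)=\{I: a_I\ge\eta,\ w_I>\eta\}$$

and, for $I\in\mathcal A(\eta)$, the threshold

$$\lambda_I=\Big(\frac{\eta^2}{\omega_I^2a_I^p}\Big)^{1/(2-p)}=a_I\Big(\frac{\eta}{w_I}\Big)^{2/(2-p)}<a_I. \tag{3.2}$$

Finally, let

$$S(\eta)=\sum_{I\in\mathcal A(\eta)}\omega_I^2\,e^{-\lambda_I^2},\qquad S^0(\eta)=\sum_{I\in\mathcal A(\eta)}\omega_I^2. \tag{3.3}$$

Both sums are nonincreasing in $\eta$. We denote their critical values by

$$\eta_*=\inf\{\eta>0:S(\eta)\le\eta^2\},\qquad \eta^0_*=\inf\{\eta>0:S^0(\eta)\le\eta^2\}.$$

**Theorem 3.1.** *Let $0<p<2$, $p\le q\le\infty$, $s>d/p$ and $A\ge2^{j_*t}$. For every design, the Le Cam distance between* (1.1) *and* (1.2) *over $\Theta(A)$ satisfies*

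$$c\min(1,\eta_*)\le\Delta\le C\min(1,\eta_*).$$

*In particular, a sequence of designs is asymptotically equivalent to white noise if and only if $S(\eta)\to0$ for each fixed $\eta>0$.*

**Theorem 3.2.** *Under the same assumptions,*

$$c\min(1,\eta^0_*)\le\Delta^0\le C\min(1,\eta^0_*).$$

The formula has a simple reading. A bump on $I$ with $L^2$ norm $z$ uses a fraction of order $(z/a_I)^p$ of the smoothness budget. Its strengths in the two models can differ by about $\omega_Iz$. At $z=\lambda_I$, the square of this difference equals $\eta^2$ times the fraction of the budget used. A bump of that size is easily located, and then corrected, unless it can hide among exponentially many cubes. This accounts for the factor $e^{-\lambda_I^2}$. An affine randomization cannot locate anything, and the factor is absent from $S^0$.

Replacing $(A,\eta)$ by $(\kappa A,\kappa\eta)$ leaves $\mathcal A(\eta)$ unchanged and multiplies each $\lambda_I$ by $\kappa$. Hence

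$$\eta_*(\kappa A)\ge\kappa\,\eta_*(A),\qquad \eta^0_*(\kappa A)\ge\kappa\,\eta^0_*(A),\qquad 0<\kappa\le1. \tag{3.4}$$

Since the distances increase with the parameter set, both theorems hold, with other constants, for balls in any equivalent quasi-norm. They therefore apply to the usual Sobolev norm when $1<p<2$.

## 4. Two Examples

In this section $h=1$, the quantities $R,\sigma,s,p,q$ are fixed and satisfy the assumptions above, and $n\to\infty$.

### 4.1. Nearly equispaced designs

**Corollary 4.1.** *Let $d=1$ and $0\le\varepsilon_n\le1/2$. Consider all designs $x_1<\cdots<x_n=1$ such that, with $x_0=0$,*

$$|n(x_i-x_{i-1})-1|\le\varepsilon_n,\qquad 1\le i\le n.$$

(a) *The supremum of $\Delta$ over these designs tends to zero if and only if $\varepsilon_n=o(n^{-1/(4s+2)})$.*

(b) *The supremum of $\Delta^0$ tends to zero if and only if $\varepsilon_n=o(n^{-1/(4t+2)})$.*

For $B^2_{1,1}$ the two exponents are $1/10$ and $1/8$. With $\varepsilon_n=n^{-1/9}$, all these designs are asymptotically equivalent to white noise, but for some of them affine randomizations cannot establish it.

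### 4.2. A realized random design

**Corollary 4.2.** *Draw $x_1,\ldots,x_n$ independently and uniformly from $\Omega$, and then regard the design as fixed. Put*

$$\rho_n=\begin{cases}n^{-(2s-d)/(4s+2d)}, & tp>d,\\[1mm] (\log n)^{1/2}\,(n^{-1}\log n)^{(2t-d)/(4t)}, & tp\le d,\end{cases}\qquad \rho_n^0=n^{-(2t-d)/(4t+2d)}.$$

*Then $\Delta/\rho_n$, $\Delta^0/\rho^0_n$ and their reciprocals are bounded in probability.*

The change of regime at $tp=d$ resembles the transition between dense and sparse rates of estimation in Donoho, Johnstone, Kerkyacharian and Picard (1996).

## 5. Discussion and Possible Extensions

The two corollaries show that gaps of order $1/n$ are neither sufficient nor necessary for equivalence with the uniform white noise model. The conjecture of Antoniadis (1994) concerns the rate of one particular estimator. That is a different question from equivalence, and we do not decide it.

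Several restrictions remain. We do not treat $p\ge2$, the Besov spaces $B^s_{p,q}$ with $q\ne p$, non-Gaussian errors or an unknown variance. Corollary 4.2 concerns the realized design, and its lower bounds are not asserted for the experiment in which the design is averaged out. Our randomizations depend on $s$, $p$ and $A$ and involve a matrix equation. It would be useful to have an adaptive version that runs in $\mathcal O(n)$ operations.

## 6. Proofs of the Results

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Fix an integer $K\ge9$, large in terms of the basis. Let $\omega_I^*$ be the largest $\omega_J$ among the cubes $J\subset4KI$ of the same level as $I$. A smooth partition of unity gives

$$|\nu(f)|\le Cm|I|\,\omega_I^* \tag{6.1}$$

whenever $f$ is adapted to $I$ with size $m$ and vanishes outside $KI$.

### 6.1. Upper bounds

The first lemma converts an estimator into a randomization. Its sample splitting is that of Nussbaum (1996). We shall apply it to a triangular matrix, following the use of triangular factors by Reiß (2008).

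**Lemma 6.1.** *Let $B$ be a positive definite matrix with $\|B^{-1}\|^2\le H$, and let $\|D\|\le1/(4H)$. Let $\hat\theta$ be an estimator based on an observation from $N(\theta,8H\,\mathrm{Id})$. The experiments with information matrices $B^2$ and $B^2+D+D^T$ can be transformed into each other with error at most*

$$2\sqrt H\,E_\theta|D(\hat\theta-\theta)|$$

*at each $\theta$. If $\hat\theta$ is linear, the randomizations are affine.*

**Proof.** The map $M\mapsto B^{-1}(\mathrm{Id}-\tfrac12D^TM^TM)$ sends the ball $\|M\|\le2\sqrt H$ into itself. By Brouwer's theorem it has a fixed point $M$. The matrix $F=MD$ satisfies $BF+\tfrac12F^TF=D$, so that

$$(B+F)^T(B+F)=B^2+D+D^T.$$

Moreover $\|B^{-1}F\|\le1/2$, whence $\|(B+F)^{-1}\|\le2\sqrt H$.

By (E1), the first experiment can be represented by independent $X_1,X_2\sim N(B\theta,2\,\mathrm{Id})$, and the second by independent $X_1',X_2'\sim N((B+F)\theta,2\,\mathrm{Id})$. From any one of these four vectors, inverting the matrix and adding noise produces an observation from $N(\theta,8H\,\mathrm{Id})$, and hence a copy of $\hat\theta$.

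Compute $\hat\theta$ from $X_1$ and add $F\hat\theta$ to $X_2$. By conditioning and (E2), the resulting pair is within $\tfrac12E|F(\hat\theta-\theta)|$ in total variation of an independent pair $(X_1,X_2')$. Next compute $\hat\theta$ from the new second component and correct the first in the same way. The total error is at most $E|F(\hat\theta-\theta)|$, which gives the stated bound. Subtracting the corrections gives the reverse randomization. $\square$

**Proof of the upper bound in Theorem 3.1.** We choose below a large constant $L$, and then a small constant $\eta_0\le1/L$. Since $\Delta\le1$, it suffices to show that $\Delta\le C\eta$ whenever $\eta\le\eta_0$ and $S(\eta)\le\eta^2$. Let $j_1$ be the last level with $a_{j_1}\ge L\eta$. It exists because $a_{j_*}\ge1$.

*Step 1: making the discrepancies monotone.* For cubes of level at most $j_1$, let $\bar w_I$ be the largest $w_J$ over the cubes $J\subset4KI$ with $2^{-j_1}\le\ell_J\le\ell_I$. Put $\bar\omega_I=\bar w_I/a_I$, so that $\bar\omega_I\ge\omega_I^*$, and define $\bar\lambda_I$ from $\bar w_I$ by (3.2). We have

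$$\bar w_J\le\bar w_I\quad\text{if }\ell_J<\ell_I\text{ and }KJ\cap KI\ne\emptyset, \tag{6.2}$$

because in that case $4KJ\subset4KI$.

If $\bar w_I=w_J>\eta$ and $J$ is $m$ levels finer than $I$, then $\bar\omega_I=2^{-mt}\omega_J$ and $\bar\lambda_I\ge\lambda_J$. Each $J$ serves boundedly many $I$ per level. Therefore

$$\sum_{\bar w_I>\eta}\bar\omega_I^2e^{-\bar\lambda_I^2}\le CS(\eta)\le C\eta^2. \tag{6.3}$$

From now on, a subscript $k$ on $a$, $\bar w$, $\bar\omega$ or $\bar\lambda$ stands for $I_k$.

*Step 2: a triangular splitting.* Let $V$ be the span of the $\psi_k$ of level at most $j_1$. On $V$, white noise has an information matrix $B^2\ge H^{-1}\mathrm{Id}$, and regression has the matrix $B^2+D+D^T$. Here $D_{lk}=\nu(\psi_l\psi_k)$ if $\psi_l$ is coarser than $\psi_k$. It is half of that if their levels agree, and zero otherwise.

Let $\Pi_j$ be the orthogonal projection onto the span of the basis functions of level less than $j$. If $\psi_k$ has level $j$, column $k$ of $D$ is the coefficient vector of

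$$e_k=\tfrac12(\Pi_j+\Pi_{j+1})(\psi_k\nu).$$

Expanding these projections in scaling functions and using (6.1), we obtain

$$|e_k|\le C\bar\omega_k|I_k|^{-1/2}1_{KI_k}. \tag{6.4}$$

By (6.3), the columns with $\bar w_k>\eta$ and $\bar\lambda_k\le1$ have total Hilbert–Schmidt norm at most $C\eta$. For any other column, either $\bar\omega_k\le\eta/a_k$, or $a_k>1$ and $\bar\omega_k\le\eta a_k^{-p/2}$. The supports in (6.4) have bounded overlap within a level. Summing over levels gives

$$\|D\|\le C\eta+C\sum_{j\le j_1}\eta/a_j+C\sum_{a_j>1}\eta\,a_j^{-p/2}\le C(\eta+1/L).$$

We now fix $L$ and $\eta_0$ so that $\|D\|\le1/(4H)$.

*Step 3: the levels beyond $j_1$.* The bounds of Step 2 show that $\omega_I\le C$ at level $j_1$. Testing $\nu$ against a nonnegative bump gives $\mu(I)\le C|I|$ at that level.

Let $\theta\in\Theta(A)$ and let $\theta^{(j)}$ be its component of level $j$. Since $p<2$, (2.1) gives $\|\theta^{(j)}\|_{L^2}\le Ca_j$. For $j>j_1$, bounded overlap and the bound on $\mu$ give

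$$\|\theta^{(j)}\|_{L^2(\mu)}\le C2^{(j-j_1)d/2}a_j .$$

As $t>d/2$, both bounds sum over $j>j_1$ to at most $Ca_{j_1}\le C\eta$. By (E2), replacing $\theta$ with its projection on $V$ changes the law of the data by at most $C\eta$ in either model.

*Step 4: thresholding.* It remains to find an estimator for Lemma 6.1 with $E|D(\hat\theta-\theta)|^2\le C\eta^2$ on $\Theta(A)$. Put $v^2=8H$. If $\bar w_k\le\eta$, set $\hat\theta_k=0$. Otherwise, apply soft thresholding at $4v\bar\lambda_k$ to the $k$th coordinate. In the latter case,

$$|E\hat\theta_k-\theta_k|\le\min(|\theta_k|,4v\bar\lambda_k),\qquad \operatorname{Var}\hat\theta_k\le v^2\big\{e^{-\bar\lambda_k^2}+\min(|\theta_k|,\bar\lambda_k)^2\big\}. \tag{6.5}$$

The first bound holds because $E\hat\theta_k$ is an odd, nondecreasing, 1-Lipschitz function of $\theta_k$, and thresholding moves its argument by at most $4v\bar\lambda_k$. For the second, let $Z$ be standard normal. If $|\theta_k|\le2v\bar\lambda_k$, then

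$$E\hat\theta_k^2\le v^2E(|Z|-2\bar\lambda_k)_+^2\le v^2e^{-\bar\lambda_k^2}.$$

If not, use $\operatorname{Var}\hat\theta_k\le v^2$ and $1\le e^{-x}+x$.

Define

$$\beta_k=(|\theta_k|/a_k)^p,\qquad b_k=\min\{1,(\eta/\bar w_k)^{2p/(2-p)}\},\qquad c_k=\bar w_k\min(\beta_k,b_k)^{1/p}.$$

We have $\beta_k\le1$. Thus $c_k=\bar\omega_k|\theta_k|$ if $\bar w_k\le\eta$, and $c_k=\bar\omega_k\min(|\theta_k|,\bar\lambda_k)$ otherwise. The $\hat\theta_k$ are independent, so the bias–variance decomposition and (6.3)–(6.5) yield

$$E|D(\hat\theta-\theta)|^2\le C\eta^2+C\int_\Omega\Gamma^2,\qquad \Gamma=\sum_kc_k|I_k|^{-1/2}1_{KI_k}. \tag{6.6}$$

For the variance we have used $\sum_kc_k^2\le\int\Gamma^2$.

We bound $\Gamma$ pointwise, in the manner of Hedberg (1972). Let

$$G(x)=\sup\{\beta_k/|I_k|:x\in KI_k\},\qquad G_0(x)=\sup\{\beta_k/|I_k|:x\in I_k\}.$$

Since $\|\theta\|_{s,p,\infty}\le A$, we have $\int G_0\le1$. Each set $\{G>y\}$ is covered by the $K$-fold dilates of the maximal cubes $I_k$ with $\beta_k/|I_k|>y$. Hence $\int G\le K^d$.

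Fix $x$ with $G(x)>0$; at other points $\Gamma$ vanishes. For the indices with $x\in KI_k$, put $y_k=|I_k|G(x)/b_k$. From $\bar w_k\le\eta b_k^{1/2-1/p}$ and $\beta_k/b_k\le y_k$ we get

$$c_k|I_k|^{-1/2}\le\eta\,G(x)^{1/2}\min\big(y_k^{1/p-1/2},\,y_k^{-1/2}\big).$$

There are boundedly many such indices per level. If $k'$ is $m\ge1$ levels finer than $k$, then (6.2) gives $y_{k'}\le2^{-md}y_k$. Since $1/p>1/2$, the minima are dominated by two geometric series, and $\Gamma(x)\le C\eta\,G(x)^{1/2}$. The right side of (6.6) is therefore at most $C\eta^2$. $\square$

**Proof of the upper bound in Theorem 3.2.** Suppose that $S^0(\eta)\le\eta^2$. Then (6.3) holds without the exponential factor, and Steps 2 and 3 are unchanged. In Step 4, keep the coordinates with $\bar w_k>\eta$ without thresholding them. They have no bias, and their variances contribute at most $C\eta^2$. The bias of the other coordinates is bounded by $\Gamma$ as before. This estimator is linear. $\square$

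### 6.2. Lower bounds

We look for a subspace on which one model is more informative than the other by a diagonal amount.

**Lemma 6.2.** *There are functions $u_I$ with $|\nu(u_I^2)|\ge c\,\omega_I$ such that every finite sum $\theta=\sum z_Iu_I$ satisfies*

$$\int\theta^2h\,dx\le\sum z_I^2,\qquad \|\theta\|_{s,p,q}^p\le CA^p\sum(|z_I|/a_I)^p. \tag{6.7}$$

*Moreover, let $\mathcal C$ be a finite family that contains, with each $I$, all cubes $J$ of the same level with $\omega_J\ge\omega_I$. Then there are a subfamily $\mathcal C'$ and a sign $\varsigma$ such that, for all $z$,*

$$\sum_{\mathcal C'}\omega_I^2\ge c\sum_{\mathcal C}\omega_I^2,\qquad \varsigma\,\nu\Big(\Big(\sum_{\mathcal C'}z_Iu_I\Big)^2\Big)\ge c\sum_{\mathcal C'}\omega_Iz_I^2. \tag{6.8}$$

**Proof.** Choose $f$ in (3.1) with $|\nu(f)|\ge\omega_I|I|/2$, and a smooth cutoff $\chi$ equal to one on $3I$ and supported in $5I$. Take two other cubes of the level of $I$, lying in $\Omega\cap9I$ and outside $5I$. Subtract from $f$ a bump supported in the first, and from $\chi$ a bump supported in the second, so that the resulting functions $\tilde f,\tilde\chi$ have integral zero on $\Omega$. Then $\tilde f\tilde\chi=f$, so

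$$4f=(\tilde f+\tilde\chi)^2-(\tilde f-\tilde\chi)^2 .$$

Consequently one of the functions $u_I=|I|^{-1/2}(\tilde f\pm\tilde\chi)$ has $|\nu(u_I^2)|\ge\omega_I$. It has mean zero, vanishes outside $9I$, and is adapted to $I$ with size $C|I|^{-1/2}$.

By Taylor's formula, $|\langle u_I,\psi_k\rangle|\le C2^{-m(r+d/2)}$ if $\psi_k$ is $m\ge0$ levels finer than $I$. If it is $m$ levels coarser, the bound is $C2^{-m(1+d/2)}$. Counting overlapping supports shows that these parts of the matrix $(\langle u_I,\psi_k\rangle)$ have $\ell^2$ operator norms at most $C2^{-mr}$ and $C2^{-m}$, respectively. On $\ell^p$ with weights $\ell_I^{-t}$, their norms are at most $C2^{-m(r-s)}$ and $C2^{-mt}$. We sum over $m$, using $p$th powers if $p<1$. After multiplying all the $u_I$ by one small constant, we obtain (6.7).

We extract $\mathcal C'$ in three stages.

First, discard the cubes with $\omega_I^*>K_1\omega_I$. For $I\in\mathcal C$, the cube attaining $\omega_I^*$ also belongs to $\mathcal C$, so that $\sum_{\mathcal C}\omega_I^{*2}\le C\sum_{\mathcal C}\omega_I^2$. For a large constant $K_1$, at most half of $\sum\omega_I^2$ is lost.

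Second, let $m_0$ be a large integer. Classify the remaining cubes by the sign of $\nu(u_I^2)$, by their level modulo $m_0$, and by their integer position modulo 10 in each coordinate. Keep the class with the largest $\sum\omega_I^2$, and call its sign $\varsigma$. Within this class, functions of the same level have disjoint supports. Write $I\prec J$ if $I$ is finer than $J$ and $9I$ meets $9J$, and let $m=m(I,J)\ge m_0$ be the difference of levels. By (6.1) and the first stage,

$$|\nu(u_Iu_J)|\le C\,2^{-md/2}\omega_I,\qquad I\prec J.$$

Third, put $\kappa_J=\sum_{I\prec J}2^{-3md/4}\omega_I$. For given $m$, each $J$ is related to at most $C2^{md}$ cubes $I$, and each $I$ to at most $C$ cubes $J$. The Cauchy–Schwarz and Minkowski inequalities give

$$\sum\kappa_J^2\le C2^{-m_0d/2}\sum\omega_I^2 .$$

Discard the cubes with $\kappa_J>2^{-m_0d/8}\omega_J$. For large $m_0$, this again loses at most half of the sum.

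Let $\mathcal C'$ be what remains. Using $2|z_Iz_J|2^{-md/2}\le2^{-md/4}z_I^2+2^{-3md/4}z_J^2$, we find on $\mathcal C'$ that

$$2\sum_{I\prec J}|z_Iz_J\,\nu(u_Iu_J)|\le C2^{-m_0d/8}\sum\omega_Iz_I^2 .$$

For a large constant $m_0$, the diagonal terms dominate and (6.8) follows. $\square$

The next lemma uses a utility based on the number of correct guesses in independent subproblems. Related devices appear in Ray and Schmidt-Hieber (2018) and in Axelrod, Garg, Han, Sharan and Valiant (2022).

For $m\ge1$, let $\xi_m$ be the largest absolute value of $m-1$ independent standard normal variables, with $\xi_1=0$. Put $\zeta_m=1+E\xi_m$. Recall that $\operatorname{Var}\xi_m\le1$ and $\zeta_m\asymp\sqrt{\log(2m)}$.

**Lemma 6.3.** *Suppose that $\mathcal C'$ satisfies the second inequality in* (6.8). *Let $\mathcal B_1,\ldots,\mathcal B_N$ be disjoint subsets of $\mathcal C'$, each of size $m$, and put $\gamma_i=\min_{I\in\mathcal B_i}\min(1,\omega_I)$. Let $\zeta=\zeta_m$, or, if $m=1$, let $\zeta$ be any number in $(0,1]$.*

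*Consider the prior $\theta=\zeta\sum_i\pm u_{I_i}$, where the signs and the cubes $I_i\in\mathcal B_i$ are independent and uniform. In one of the two directions, every randomization between* (1.1) *and* (1.2) *has average error at least*

$$c\min\Big\{1,\ \zeta\Big(\sum_i\gamma_i^2\Big)^{1/2}\Big\}.$$

**Proof.** Let $Q_-\le Q_+$ be the information forms of the two models, as functions of $z=(z_I)_{I\in\mathcal C'}$. We consider randomizations from the first to the second. By (6.7), $Q_-(z)\le|z|^2$.

Adjoin to both models an independent observation with information form $|z|^2-Q_-(z)$. A randomization can pass this observation on unchanged, so its error stays the same. By (E1), the first model is now equivalent to observing $z$ in standard Gaussian noise. By (6.8), the second is at least as informative as observing, for each $i$, the coordinates $(1+c\gamma_i)z_I$, $I\in\mathcal B_i$, in such noise.

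The task is to guess the cube and the sign in each block. The most probable guess is the coordinate of largest absolute value, with its sign. At amplitude $y$, it is correct with probability $\pi(y)=E\Phi(y-\xi_m)$. Since $\operatorname{Var}\xi_m\le1$, we have $\pi'\ge c$ on $[E\xi_m,E\xi_m+2]$. The success probability in block $i$ is therefore $\pi_0=\pi(\zeta)$ in the first model, while the second can achieve $\pi_0+\delta_i$ with

$$\delta_i\ge c\min(1,\zeta\gamma_i).$$

We may assume that $\delta=(\delta_i)$ is nonzero. Put $\alpha=\delta/|\delta|$, let $T_i$ indicate a correct guess in block $i$, and take the utility

$$U=\Phi\Big(\sum_i\alpha_i(T_i-\pi_0)\Big).$$

In the first model the blocks are independent given the data, and $U$ increases in each $T_i$. The most probable guesses are thus optimal there.

Now let the $T_i$ be independent Bernoulli variables with means $\pi_0+x\alpha_i$, where $0\le x\le|\delta|$. The mean of $U$ increases with $x$. For $x\le1$, the variable $W_i=\sum_{l\ne i}\alpha_l(T_l-\pi_0)$ has $EW_i^2\le2$, and hence

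$$\frac{d}{dx}EU\ge\sum_i\alpha_i^2\,E\,\Phi'(|W_i|+1)\ge c .$$

The best expected utilities in the two models thus differ by at least $c\min(1,|\delta|)$. The lemma follows from (E3). $\square$

**Proof of the lower bound in Theorem 3.1.** Let $\eta\le1$ and $S(\eta)>\eta^2$. We show that the distance over $\Theta(CA)$ is at least $c\eta$. The argument does not use the lower bound on $A$. Applying it to $A/C$ and using (3.4) then proves the theorem.

Let $c_0\le1$ be a small constant, chosen below. Suppose first that some $I\in\mathcal A(\eta)$ has $a_I\le1$ or $\omega_I>c_0\eta$. Apply Lemma 6.3 to $\mathcal C'=\{I\}$ with $\zeta=\min(1,a_I)$. The prior lies in $\Theta(CA)$ by (6.7), and $\zeta\min(1,\omega_I)\ge c_0\eta$. This settles the case. We may therefore assume that

$$a_I>1\quad\text{and}\quad\omega_I\le c_0\eta\qquad\text{for all }I\in\mathcal A(\eta). \tag{6.9}$$

For $\Lambda=1,2,4,\ldots$, let

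$$\mathcal C_\Lambda=\{I\in\mathcal A(\eta):\lambda_I\le\Lambda<2a_I\}.$$

By (3.2) and (6.9), each $I\in\mathcal A(\eta)$ belongs to $\mathcal C_\Lambda$ for the least $\Lambda\ge\lambda_I$. Hence

$$\eta^2<S(\eta)\le C\sum_\Lambda e^{-\Lambda^2/4}\sum_{\mathcal C_\Lambda}\omega_I^2 .$$

It follows that some $\Lambda$ satisfies $\sum_{\mathcal C_\Lambda}\omega_I^2\ge c\,e^{\Lambda^2/8}\eta^2$. Put $m=\lfloor e^{\Lambda^2/8}\rfloor$ and $\zeta=\zeta_m\asymp\Lambda$. Lemma 6.2 applies to $\mathcal C_\Lambda$ and gives a subfamily with

$$\sum_{\mathcal C'}\omega_I^2\ge2c_1m\eta^2,$$

where $c_1\le1$ does not depend on $c_0$. We choose $c_0^2=c_1$.

List $\mathcal C'$ in decreasing order of $\omega_I$ and cut the list into consecutive blocks of size $m$, ignoring an incomplete last block. Every cube after block $i$ has $\omega_I\le\gamma_i$. Therefore

$$\sum_{\mathcal C'}\omega_I^2\le m\Big(c_0^2\eta^2+\sum_i\gamma_i^2\Big),$$

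and so $\sum_i\gamma_i^2\ge c_1\eta^2$. Let $N$ be the first index with $\zeta^2\sum_{i\le N}\gamma_i^2\ge c_1\eta^2$. For these $N$ blocks, Lemma 6.3 gives an average error of at least $c\eta$.

It remains to check that the prior lies in $\Theta(CA)$. For $I\in\mathcal C_\Lambda$, the inequalities $\lambda_I\le\Lambda<2a_I$ and (3.2) give

$$(\zeta/a_I)^p\le C\min\big(1,\ \zeta^2\omega_I^2/\eta^2\big).$$

For every choice of the cubes $I_i\in\mathcal B_i$, the minimality of $N$ then yields

$$\sum_{i\le N}(\zeta/a_{I_i})^p\le C+C\,\frac{\zeta^2}{\eta^2}\sum_{i<N}\gamma_i^2\le C .$$

Inequality (6.7) completes the proof. $\square$

**Proof of the lower bound in Theorem 3.2.** We adapt the quadratic hull principle of Donoho, Liu and MacGibbon (1990). Let $\eta\le1$ and $S^0(\eta)>\eta^2$. The single-cube case of the preceding proof is unchanged, so we may assume (6.9).

Apply Lemma 6.2 to $\mathcal A(\eta)$. Since each $\omega_I\le\eta$, we can shrink $\mathcal C'$ so that $c\eta^2\le\sum_{\mathcal C'}\omega_I^2\le2\eta^2$. As $w_I>\eta$, this implies $\sum_{\mathcal C'}a_I^{-2}\le2$.

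Take an affine randomization, in the direction given by Lemma 6.3, whose error on $\Theta(A)$ is at most $\delta\le1/4$. Its output law at $\theta$ is its output law at zero, shifted by a vector linear in $\theta$. Let $\mathcal T\theta$ be the difference between that vector and the target mean. By (E2), the error at any $\theta$ is within $\delta$ of $2\Phi(|\mathcal T\theta|/2)-1$. Hence $|\mathcal T\theta|\le C\delta$ on $\Theta(A)$, and (6.7) gives $|\mathcal Tu_I|\le C\delta/a_I$.

For $\theta=\sum_{\mathcal C'}\pm u_I$ with independent signs,

$$E|\mathcal T\theta|^2=\sum_{\mathcal C'}|\mathcal Tu_I|^2\le C\delta^2 .$$

The average error under this prior is thus at most $C\delta$, even though the prior need not lie in $\Theta(A)$. By Lemma 6.3 with $m=\zeta=1$, it is at least $c\eta$. Therefore $\delta\ge c\eta$. $\square$

### 6.3. The examples

Constants may now depend on $R/\sigma$, and $a_j\asymp\sqrt n\,2^{-jt}$.

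**Proof of Corollary 4.1.** Comparing $f(x_i)/n$ with $\int_{x_{i-1}}^{x_i}f$ gives

$$\omega_I\le C\{\varepsilon_n+(n\ell_I)^{-1}\}\qquad\text{when }n\ell_I\ge1 .$$

Fix $\eta>0$. Since $t>1/2$, the intervals with $a_I\ge\eta$ satisfy $n\ell_I\ge1$ for large $n$. Among them, those with $(n\ell_I)^{-1}\ge\varepsilon_n$ have

$$w_I\le Cn^{-1/2}\ell_I^{t-1}\le C\max(n^{-1/2},n^{1/2-t})\to0 .$$

Thus $\omega_I\le C\varepsilon_n$ throughout $\mathcal A(\eta)$ for large $n$. Summing over levels, with $2^j$ intervals at level $j$, gives

$$S(\eta)\le C\varepsilon_n^2\big(\varepsilon_n^2n^{p/2}/\eta^2\big)^{1/(tp)},\qquad S^0(\eta)\le C\varepsilon_n^2\big(\varepsilon_n\sqrt n/\eta\big)^{1/t}.$$

Since $tp+1=p(s+1/2)$, both conditions are sufficient.

For necessity, let the first $\lfloor n/2\rfloor$ gaps be $(1+\varepsilon_n)/n$ and the last $\lfloor n/2\rfloor$ be $(1-\varepsilon_n)/n$, with a middle gap $1/n$ if $n$ is odd. Testing against a nonnegative bump gives

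$$\omega_I\ge c\varepsilon_n-C(n\ell_I)^{-1}\qquad\text{for }I\subset[0,1/4],\ n\ell_I\ge1 .$$

Suppose that $\varepsilon_nn^{1/(4s+2)}$ is bounded away from zero along a subsequence. Choose $2^j\asymp n^{1/(2s+1)}$, so that $a_j^p\asymp2^j$ and $2^j/n=o(\varepsilon_n)$. On a quarter of the intervals of that level, $2^j\omega_I^2$ and $a_I^p\omega_I^2$ are bounded away from zero. For a small fixed $\eta$, these intervals lie in $\mathcal A(\eta)$ and have $\lambda_I\le1$. Hence $S(\eta)$ does not tend to zero. For (b), argue in the same way at the level $2^j\asymp n^{1/(2t+1)}$, where $a_j^2\asymp2^j$. $\square$

**Proof of Corollary 4.2.** Each of the stated rates is at least $cn^{-(2t-d)/(4t)}$. If $\eta$ is at least a constant multiple of such a rate, all cubes in $\mathcal A(\eta)$ therefore satisfy

$$n|I|\ge cn^{(1-d/(2t))^2}.$$

Since $r>d/2$, point evaluation is bounded on the $L^2$ Sobolev space of order $r$. We apply Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko (1985)) to the dual of that space on the rescaled set $3I\cap\Omega$. This gives

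$$P\big(\omega_I>y(n|I|)^{-1/2}\big)\le2\exp\big\{-c\min\big(y^2,\,y\sqrt{n|I|}\big)\big\}. \tag{6.10}$$

For lower bounds, we test $\nu$ against translates of one nonnegative bump, supported in the cubes of a given level. The resulting statistics are negatively associated (Joag-Dev and Proschan (1983)). By Chebyshev's inequality, the number that exceed a given value is asymptotic in probability to its mean, provided that the mean tends to infinity.

*The case $tp>d$.* Choose $j_n$ with $2^{j_n}\asymp n^{1/(2s+d)}$. Then $a_{j_n}^p\asymp2^{j_nd}$ and $\rho_n\asymp2^{j_nd}/\sqrt n$. For each integer $k\ge1$, the term of $S(\rho_n)$ indexed by $I$ is at most

$$C_k\,\omega_I^2\min\{1,(\omega_I^2a_I^p/\rho_n^2)^k\}.$$

By (6.10), for large $k$,

$$E\,S(\rho_n)\le C_k\sum_j\frac{2^{2jd}}{n}\min\big\{1,\,2^{-k(j-j_n)(tp-d)}\big\}\le C\rho_n^2 .$$

Markov's inequality and the monotonicity of $S$ give $\eta_*=O_P(\rho_n)$.

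By the central limit theorem and the preceding remark, with probability tending to one a fixed fraction of the cubes of level $j_n$ have $\omega_I\ge c(n|I|)^{-1/2}$. For $\eta=c'\rho_n$ with $c'$ small, these cubes lie in $\mathcal A(\eta)$ and have $\lambda_I\le1$. Thus $S(\eta)\ge c\rho_n^2>\eta^2$.

The same two arguments, with $(p,s)$ replaced by $(2,t)$, apply to $S^0$. They prove the assertion on $\Delta^0$ for all $p$, because $2t>d$.

*The case $tp\le d$.* By (6.10), with probability tending to one, $\omega_I^2\le C\log n/(n|I|)$ for all cubes with $a_I\ge\rho_n$. Let $\eta=C'\rho_n$ with $C'$ large. If $a_I\le\sqrt{\log n}$, then

$$w_I^2\le C\ell_I^{2t-d}\log n\le C\rho_n^2,$$

so $I\notin\mathcal A(\eta)$. If $a_I>\sqrt{\log n}$, the condition $tp\le d$ gives

$$\omega_I^2a_I^p\le C\rho_n^2(\log n)^{p/2-1},$$

so $\lambda_I^2\ge4\log n$. There are at most $Cn$ such cubes, and hence $S(\eta)\le\eta^2$ for large $n$.

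For the lower bound, put $\tau=d/(2t)<1$ and choose a level with $c\log n\le a_j^2\le(\tau/4)\log n$. It contains $n^{\tau+o(1)}$ cubes. Put $\omega=y\{2^{jd}n^{-1}\log n\}^{1/2}$. If the constant $y>0$ is small, Kolmogorov's lower exponential bound for sums of bounded variables shows that each bump statistic forces $\omega_I\ge\omega$ with probability at least $n^{-\tau/4}$. With probability tending to one, at least $n^{\tau/2}$ cubes therefore have $\omega_I\ge\omega$.

For $\eta=\omega a_j/2\asymp\rho_n$, these cubes belong to $\mathcal A(\eta)$ and have $\lambda_I<a_j$. For large $n$ we conclude that

$$S(\eta)\ge n^{\tau/2}\omega^2e^{-a_j^2}\ge n^{\tau/4}\omega^2>\eta^2 .$$

Theorems 3.1 and 3.2 now give the corollary. $\square$

## References

Antoniadis, A. (1994). Smoothing noisy data with coiflets. *Statist. Sinica* **4**, 651-678.

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

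Brown, L. D., Cai, T. T., Low, M. G. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* **30**, 688-707.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24**, 2384-2398.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1**, 54-81.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26**, 879-921.

Donoho, D. L. and Johnstone, I. M. (1999). Asymptotic minimaxity of wavelet estimators with sampled data. *Statist. Sinica* **9**, 1-32.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24**, 508-539.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18**, 1416-1437.

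Frazier, M. and Jawerth, B. (1990). A discrete transform and decompositions of distribution spaces. *J. Funct. Anal.* **93**, 34-170.

Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. *Ann. Statist.* **2**, 367-373.

Hedberg, L. I. (1972). On certain convolution inequalities. *Proc. Amer. Math. Soc.* **36**, 505-510.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. *Ann. Statist.* **11**, 286-295.

Johnstone, I. M. and Silverman, B. W. (2004). Boundary coiflets for wavelet shrinkage in function estimation. *J. Appl. Probab.* **41A**, 81-98.

Kroll, M. (2025). Asymptotic equivalence of non-parametric regression with spherical regressors and Gaussian white noise. arXiv:2508.21656.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer-Verlag, New York.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24**, 2399-2430.

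Pinelis, I. F. and Sakhanenko, A. I. (1985). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* **30**, 143-148.

Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* **1**, 101-170.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36**, 1957-1982. Preprint version: arXiv:math/0607342.

Rohde, A. (2004). On the asymptotic equivalence and rate of convergence of nonparametric regression and Gaussian white noise. *Statist. Decisions* **22**, 235-243.

Swensen, A. R. (1980). Deficiencies between linear normal experiments. *Ann. Statist.* **8**, 1142-1155.
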